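\documentclass[11pt, onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Tr}{Tr}

\title{Information Theoretically Secure Databases\\ When Every Virus Sees All but One Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The re-randomizing database of Valiant and Valiant withstands a virus that exports a bounded number of bits per period, provided that the keys and the re-randomization itself are kept out of the virus's reach. We construct a database with no such protected part. It runs on $k$ machines, for any $k\ge2$. Each exported bit may be an arbitrary function of everything known to $k-1$ of the machines, and the adversary may change the omitted machine from one bit to the next. A single bit depending on all $k$ machines would break any scheme in which the machines determine the data.

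For every $n\ge 2k$, the system stores $n$ bits and runs arbitrary computations within those $n$ bits, using $2^{O(k)}n$ bits of memory per machine. A round has two phases, and a computationally unbounded adversary may export $n$ bits in each. After $T$ rounds, its view is within statistical distance $2T\cdot4^{-n}$ of an efficient simulation that is given only the public commands and outputs. We assume that the viruses observe the machines without altering them, that the machines erase on schedule and have private links, and that users prepare their shares correctly and in private. For fixed $k$ the leakage per round is a constant fraction of the memory, although the constant is far too small for practice.

This gives storage and general computation under \emph{continual number-on-forehead leakage}, with no leak-free hardware and no hardness assumption. Two-machine schemes were recently obtained by Dziembowski and Faust and by Kazana. For three or more machines we know of no earlier such scheme, even for storing one bit. Our overhead is polynomial up to $k=O(\log n)$, and going further would require new lower bounds in multiparty communication complexity.
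\end{abstract}

\section{Introduction}

It is difficult to keep viruses out of a database, and comparatively easy to limit how much data leaves it. Valiant and Valiant~\cite{VV} showed that such a limit can yield unconditional security. They store a bit as the parity of a few secret positions of a long array, and resample the array before much information about it can escape. Their virus may compute any function of the array. However, something must remember the secret positions and do the resampling, and they require this component to be secure. A virus that enters it can export the data at once. Their guarantee also lapses when a user accesses her data, since the access exposes her positions.

We ask how much a virus can be allowed to see if \emph{nothing} in the system is protected. Suppose the system determines the data, as it must if it is to compute on the data and publish results. Then a virus that sees everything can decode, so each exported bit has to miss something. We divide the system into machines and ask only that each bit miss one of them.

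\begin{definition}\label{def:infection}
Consider $k$ machines running a protocol that is divided into phases. The \emph{view} of a machine in a phase consists of its whole memory at the start of the phase, the coins it tosses, and the messages it receives. A \emph{total infection of rate $n$} is a computationally unbounded adversary that adaptively makes $n$ queries in every phase. A query names one machine, and returns one bit that is an arbitrary function of the current views of the other $k-1$ machines. The adversary remembers all the answers.
\end{definition}

No machine is safe from this adversary. If $k\ge3$, neither is any pair of machines, and in fact every message and every coin can be read together with the contents of almost the whole system. The total number of exported bits is unbounded, and it soon exceeds the size of the memory. In the language of communication complexity, the adversary runs a new number-on-forehead protocol in every phase.

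Our main result, Theorem~\ref{thm:main}, is that $k$ machines can store $n\ge 2k$ bits and compute on them for exponentially many rounds, while a total infection of rate $n$ learns essentially nothing beyond the outputs. Each machine needs $2^{O(k)}n$ bits of memory. As consequences, we obtain a database that remains secure during accesses (Section~\ref{sec:access}), and a way to run the re-randomizer of~\cite{VV} on infected machines (Section~\ref{sec:xor}).

The idea of the construction is to deal correlated randomness in plain sight, and to decide only afterwards which part of it will be used. One machine generates a random low-degree curve of one-time pads, gives every machine its coordinates of the curve, and erases the coordinates that are not its own. Then a random point of the curve is selected, and only the pads at that point are used. The virus on the dealer saw all the pads, but it had to choose what to export before it knew which ones would matter.

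The system has four implementation requirements. First, the infection has rate at most $n$. As in~\cite{VV}, bits that a virus preserves across an erasure count as exported. Second, the machines follow the protocol, including its coin tosses and erasures. Third, traffic between the machines reaches the adversary only through queries. Fourth, a user who supplies the initial data or a private input splits it into shares correctly, on her own uninfected device, and delivers the shares privately. We do not treat viruses that tamper with the computation, or quantum leakage. The result concerns feasibility, and we have not tried to make its constants reasonable.

\section{Related Work}

The study of computation on leaking devices goes back to Ishai, Sahai and Wagner~\cite{ISW} and Micali and Reyzin~\cite{MR}. Much of it assumes that a device has several parts, which leak \emph{separately}. Dav\`i, Dziembowski and Venturi~\cite{DDV} store a secret as the inner product of two such parts. Dziembowski and Faust~\cite{DF11,DF12} refresh this encoding and compute on it, using a leak-free source of correlated randomness. Goldwasser and Rothblum~\cite{GR} proposed a compiler with many separately leaking parts and no leak-free source (a gap in the proof is reported in~\cite{DF26}). Under computational assumptions, two parts suffice for storage~\cite{DLWW} and for computation~\cite{DLZ}. Goyal, Ishai, Maji, Sahai and Sherstov~\cite{GIMSS} study two servers infected by viruses whose total communication is bounded.

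The closest results are those of Dziembowski and Faust~\cite{DF26} and Kazana~\cite{Kazana}. They achieve unconditional security under continual leakage for two processors, with private links and erasures and without a leak-free source. Their refresh applies a random matrix to one share and its inverse transpose to the other. This relies on the large symmetry group of the inner product, and we know no analogue for three or more parties. Running their protocols on two of $k\ge3$ machines does not help, since one query then reads both shares.

For $k=2$ our result is incomparable to theirs. They have much better constants, and their cost per gate does not grow with the size of the memory. On the other hand, they let only active memory leak, and they trust the decoding of outputs. We need neither assumption. Leakage during decoding is left open in~\cite{DF26}, where selector gates are suggested as an approach. Our simulator uses such a gate, in the tradition of~\cite{FLS}.

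Leakage that depends jointly on overlapping sets of shares was introduced by Kumar, Meka and Sahai~\cite{KMS} and developed in~\cite{CGGL}. These works build on the number-on-forehead model~\cite{CFL} and on the lower bounds of Babai, Nisan and Szegedy~\cite{BNS}, whose generalized inner product is also our encoding. They protect a fixed sharing, produced by a leak-free dealer, against a bounded total amount of leakage. Our problem is to renew the sharing, and to compute on it, while it leaks.

Several of our tools have precedents. Opening a product with the help of dealt pads is due to Beaver~\cite{Beaver}. Recovering fresh correlations from leaky ones is the subject of~\cite{IKOS,GIMS}. Approximating leakage probabilities by signed sums of rectangles is the method of~\cite{DF26}, and~\cite{Kazana} carries the errors of such approximations forward through the true transitions, as we do. Those papers obtain their approximations from matrix analysis. Ours come from a duality argument of the kind used in~\cite{Gowers,RTTV}, which applies to any number of parties.

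\section{Security Against Total Infection via Delayed Pads}\label{sec:scheme}

Fix $k\ge2$ and $n\ge2k$, and set
\[
K=2^k,\qquad q=2^n,\qquad Q=q^{25K},\qquad d=1100\,k^2K^4 .
\]
Let $\F$ be the field with $q$ elements, and let $\LL$ be its extension with $Q$ elements. A \emph{block} is an array $z=(z_{i,j})$ of elements of $\F$, where $i\in[k]=\{1,\dots,k\}$ and $0\le j\le d$. Machine $i$ holds row $i$. The \emph{value} of the block is
\[
\val(z)=\sum_{i=1}^k z_{i,0}+\sum_{j=1}^d\prod_{i=1}^k z_{i,j}.
\]
For a tuple of blocks we apply $\val$ to each block, and a subscript $i$ denotes everything held by machine $i$. A \emph{fiber} is the set of all tuples with a given value. Because of the linear terms, all fibers have the same size, and it is easy to sample uniformly from any of them.

The system stores five registers $s\in\F^5$. They are represented as $s=c+\val(z)$, where $z$ consists of five blocks and the offset $c\in\F^5$ is known to every machine. Each round executes a public \emph{instruction}. This is a polynomial map $\Phi:\F^5\times\F\to\F^5\times\F$ of degree at most two, which takes the registers and a hidden input $u$ to the new registers and a public output. The hidden input is the value of one further block $y$.

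To execute $\Phi$, the machines pick five new random blocks $z'$. Writing $x=(z,y,z')$, they then open
\[
F(x)=\Phi\big(c+\val(z),\,\val(y)\big)-\big(\val(z'),\,0\big).
\]
The first five coordinates of $F(x)$ are the new offset, and the last is the output. Each coordinate has degree at most two in the eleven block values. Expanding its at most $78$ monomials, we can write
\begin{equation}\label{eq:F}
F(x)=\sum_{j=1}^J\prod_{i=1}^kF_{i,j}(x_i),\qquad J=78(d+k)^2 .
\end{equation}
Here $F_{i,j}(x_i)$ is regarded as an element of the ring $\LL^6$, with coordinatewise operations.

Section~\ref{sec:open} gives an \emph{opening protocol} for $F$. In it, machine $i$ consumes a list $a_i$ of \emph{pads}, each in $\LL^6$. The machines also need to know $P(a)\in\LL^6$, where $a=(a_1,\dots,a_k)$ and $P$ is a fixed polynomial of degree $k$. With this subroutine, the system is as follows.

\begin{center}
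\fbox{\parbox{5.9in}{
\textsc{A Database With No Protected Part}\medskip

\textbf{Initialization:}
\begin{itemize}
\item The owner of the data picks $z$ uniformly, and gives $z_i$ and $c=s-\val(z)$ to machine $i$.
\end{itemize}
\textbf{First phase of a round (dealing):}
\begin{itemize}
\item For each pad, machine 1 picks a uniformly random polynomial in $X$ of degree less than $K$, with coefficients in $\LL^6$. Call the list of these polynomials $e=(e_1,\dots,e_k)$.
\item It sends $e_i$ and the polynomial $p(X)=P(e(X))$ to machine $i$. It then erases everything except $c,z_1,e_1,p$.
\end{itemize}
\textbf{Second phase of a round (opening):}
\begin{itemize}
\item If a user has an input $u$, she picks a uniform block $y$ of value $u$ and sends $y_i$ to machine $i$. Otherwise machine $i$ picks $y_i$ uniformly.
\item Machine $i$ picks $z_i'$ uniformly. Machine 1 sends a uniform $\gamma\in\LL$ to all machines.
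\item The machines open $F(x)$, using the pads $a=e(\gamma)$ and the value $P(a)=p(\gamma)$.
\item They publish the output. Machine $i$ keeps $z_i'$ and the new offset, and erases the rest.
\end{itemize}
}}
\end{center}

\subsection{The Opening Protocol}\label{sec:open}

For each $j\in[J]$, machine $i$ has a pad $a_{i,j}$. It also has a pad $a_{i,j,S}$ for every proper subset $S\subsetneq[k]$ that contains $i$. All messages go to all machines. First, machine $i$ sends
\[
\Delta_{i,j}=F_{i,j}(x_i)-a_{i,j}.
\]
Next, for each $j$ and each proper subset $S=\{i_1<\dots<i_{|S|}\}$, possibly empty, the machines compute $\kappa_{j,S,0}=\prod_{i\notin S}\Delta_{i,j}$. For $l=1,\dots,|S|$ in turn, machine $i_l$ sends
\[
\kappa_{j,S,l}=\kappa_{j,S,l-1}\,a_{i_l,j}-a_{i_l,j,S}.
\]
Let $\Delta=\Delta(x,a)$ be the list of all messages of both kinds, and define
\begin{equation}\label{eq:P}
P(a)=\sum_j\prod_{i=1}^ka_{i,j}+\sum_j\sum_{S\subsetneq[k]}\sum_{i\in S}a_{i,j,S}\prod_{i'\in S,\ i'>i}a_{i',j},
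\qquad
\sigma(\Delta)=\sum_j\sum_{S\subsetneq[k]}\kappa_{j,S,|S|}.
\end{equation}

\begin{lemma}\label{lem:open}
We have $F(x)=P(a)+\sigma(\Delta)$. For every $x$, the map $a\mapsto\Delta(x,a)$ is a bijection. Its inverse has the form $a_i=A_i(x_i,\Delta)$, and in particular $a_{i,j}=F_{i,j}(x_i)-\Delta_{i,j}$.
\end{lemma}

\begin{proof}
The $j$th product in~\eqref{eq:F} equals
\[
\prod_i(a_{i,j}+\Delta_{i,j})=\prod_ia_{i,j}+\sum_{S\subsetneq[k]}\kappa_{j,S,0}\prod_{i\in S}a_{i,j}.
\]
In the term for $S$, substitute $\kappa_{j,S,l-1}a_{i_l,j}=\kappa_{j,S,l}+a_{i_l,j,S}$ for $l=1,\dots,|S|$. Summing over $j$ gives the first claim. From $x_i$ and $\Delta$ one recovers first every $a_{i,j}$, and then every $a_{i,j,S}$. So the map is injective, and it is bijective because there are as many messages as pads.
\end{proof}

There are $kJ2^{k-1}=2^{O(k)}$ pads. A round therefore takes $2^{O(k)}$ operations in $\LL$, and $2^{O(k)}n$ bits of memory and communication.

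\subsection{Computing on the Data}\label{sec:commands}

To its users, the system is a memory $m\in\{0,1\}^n$ that accepts five kinds of public \emph{commands}.
\begin{itemize}
\item \textsc{Idle} does nothing.
\item \textsc{Gate} sets $m_l\leftarrow g(m_i,m_j)$, for specified positions and any specified Boolean function $g$.
\item \textsc{Input} sets $m_l$ to a bit that a user supplies privately.
\item \textsc{Coin} sets $m_l$ to a fresh random bit.
\item \textsc{Reveal} publishes $m_i$.
\end{itemize}

Commands are translated into instructions as follows. Let $(\alpha_i)$ and $(\beta_i)$ be bases of $\F$ over $\F_2$ that are dual with respect to the trace $\Tr:\F\to\F_2$. Call the registers $(M,\rho_1,\rho_2,\rho_3,f)$. Between commands, $M=\sum_im_i\alpha_i$ and the other registers are zero. Starting from $\rho=0$, if we repeat $\rho\leftarrow\rho^2+\xi$ for $n$ rounds, we obtain $\rho=\Tr(\xi)$. With $\xi=\beta_iM$, this \emph{loads} the bit $m_i$ into $\rho$.

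\textsc{Idle} is one round that leaves the registers unchanged. \textsc{Gate} loads $m_i,m_j,m_l$ into $\rho_1,\rho_2,\rho_3$ in parallel, and then sets
\[
M\leftarrow M+\alpha_l\big(\rho_3+g(\rho_1,\rho_2)\big),
\]
where $g$ is written as a polynomial of degree at most two. \textsc{Input} does the same with the user's bit $u$ in place of $g(\rho_1,\rho_2)$. \textsc{Coin} first copies a uniformly random $u$ into $\rho_2$. It then computes $\rho_1=\Tr(\rho_2)$ while loading $m_l$ into $\rho_3$, and uses $\rho_1$ in place of $g(\rho_1,\rho_2)$. \textsc{Reveal} loads $m_i$ into $\rho_1$ and then outputs
\begin{equation}\label{eq:selector}
(1-f)\rho_1+fu .
\end{equation}
The last round of each command clears $\rho_1,\rho_2,\rho_3$, and all outputs other than~\eqref{eq:selector} are zero. A command takes at most $n+2$ rounds. The flag $f$ never changes. It is zero in a real execution, and is there only for the simulator.

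\subsection{Security Guarantees}

We first record why the adversary cannot be allowed to see more.

\begin{observation}
In any system whose machines jointly determine the data, one query to all $k$ views reveals any chosen bit of the data. If the machines never erase, then a total infection of rate $1$ eventually learns their initial memories, and hence the initial data.
\end{observation}

Security is defined by two experiments. In both, the adversary chooses the initial memory, and adaptively chooses the commands and the users' input bits. It receives the revealed bits, and we even tell it the outcome of every \textsc{Coin}. In the \emph{real} experiment, its queries are evaluated on the views of the machines. In the \emph{ideal} experiment, the commands are executed on an ideal memory, and the queries are evaluated on views made up by a \emph{simulator}. The simulator is told each command when it is issued, together with the revealed bit in the case of \textsc{Reveal}. It is not told the initial memory, the input bits, or the outcomes of \textsc{Coin}.

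\begin{theorem}\label{thm:main}
For all $k\ge2$ and $n\ge2k$, the system above executes every sequence of commands correctly, using $2^{O(k)}n$ bits of memory per machine. There is a simulator, using $2^{O(k)}$ operations in $\LL$ per round, with the following property. For every total infection of rate $n$ and every $T\ge1$, the adversary's views of $T$ rounds of the real and the ideal experiment have statistical distance at most $2T\cdot4^{-n}$.
\end{theorem}

For example, the machines can hold $n$ bits through $2^n$ \textsc{Idle} rounds, losing $2n$ bits in each, and the leakage for any two contents of the memory will be within distance $4\cdot2^{-n}$. Since the adversary may know all the data in advance, partial knowledge of the data does not help it to learn the rest.

The cost is polynomial in $n$ when $k=O(\log n)$. This is the limit of current lower bound techniques, for the reason noted in~\cite{KMS} in the case of a fixed sharing. Suppose a scheme had the same security, with share length and decoding time $2^{o(k)}n^{O(1)}$. For a suitable $n=2^{o(k)}$, its decoder would be a polynomial-time function that needs polynomial number-on-forehead communication among superlogarithmically many players. Finding such a function is a long-standing open problem.

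Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}.

\section{Extension to Private Accesses}\label{sec:access}

Let $\Gamma$ be a fixed sequence of \textsc{Gate} commands that maps a database and a request to an updated database and a reply. For instance, $\Gamma$ may scan all the records, check a password, and read or overwrite one record. Take $n$ large enough to hold the database, the request, the workspace of $\Gamma$, and a mask as long as the reply. To access the database, a user enters her request and a uniformly random mask by \textsc{Input} commands. The system runs $\Gamma$, and reveals the XOR of the reply and the mask. The adversary may interleave requests of its own, which are entered as public constants and answered in the clear.

\begin{corollary}
Over $T$ rounds, the view of a total infection of rate $n$ is within distance $2T\cdot4^{-n}$ of a view generated from only the schedule of accesses and the adversary's own requests and replies.
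\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. The commands of a user's access do not depend on her request, and the bits that it reveals are uniform and independent of all other information given to the simulator. They can therefore be replaced by fresh random bits.
\end{proof}

Thus the address, the data, and the distinction between a read and a write stay hidden while the access is in progress. The price is that every access runs all of $\Gamma$.

\section{Re-Randomizing the XOR Database on Infected Machines}\label{sec:xor}

The database of~\cite{VV} has very cheap accesses. In period $t$ it holds an array of $N$ bits, uniform subject to having parity $b_t$ on a secret set of positions $I$, and the user reads only those positions. We can keep this array and replace its protected re-randomizer.

Store $I$ in our system, with $n$ at least a sufficiently large multiple of $|I|\log N$. Each period begins by wiping the array and entering $b_t$ with an \textsc{Input} command. A fixed sequence of commands then visits the positions in order, keeping the parity of the bits produced so far at positions in $I$. At the last position of $I$ it reveals the bit that makes this parity equal to $b_t$, and at every other position it reveals a coin. The revealed bits are written to the array, and are not given to the adversary. The adversary makes at most $r\le n$ one-bit queries per period. Each may read the \emph{whole array} together with the views of any $k-1$ machines. As in~\cite{VV}, the user's reads of the array are not covered.

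\begin{corollary}
For every such adversary there is a second adversary, which extracts at most $r$ bits from each array and sees nothing else, with the following property. For all $I$ and $b_1,b_2,\dots$, the view of the first adversary over $T$ rounds is within distance $2T\cdot4^{-n}$ of the output of the second.
\end{corollary}

\begin{proof}
The adversary of Theorem~\ref{thm:main} knows the revealed bits, and can build the array into its queries. We may therefore pass to the ideal experiment. The simulator constructed in Section~\ref{sec:complete} has registers that do not depend on the revealed bits. Once its coins are fixed, the views in a round depend only on the bit, if any, revealed in that round. Hence every query in period $t$ is a function of array $t$ and of coins that the second adversary can toss for itself.
\end{proof}

Every bound on key recovery or everlasting security against $r$ bits per array, such as those of~\cite{VV}, thus carries over to an infected re-randomizer, with an additive loss of $2T\cdot4^{-n}$.

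\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Call a function of the blocks \emph{simple} if it is a linear combination, of moderate total weight, of products of functions that each miss a machine. A simple function has nearly the same average on every fiber. So it would be enough to show that the likelihood of the adversary's answers, as a function of the current blocks, is close to one and the same simple function in both experiments.

There are two obstacles. A query can see all of $e$, so even one round is not a number-on-forehead protocol on $x$. Moreover, weights multiply from round to round, so a direct argument would fail after $2^{O(k)}$ rounds. The delayed choice of $\gamma$ overcomes both. Proposition~\ref{prop:one} shows that one round has little correlation with any suitable function that simple functions cannot detect. Proposition~\ref{prop:forget} shows that after each round the likelihood is close to a simple function whose weight \emph{does not depend on the past}. This gives a separate approximation in each experiment. Lemma~\ref{lem:transport} uses Proposition~\ref{prop:one} to show that the two approximations agree, and an induction on the rounds finishes the proof.

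We use the constants
\[
V=Q^{6k^2K},\qquad W=VQ,\qquad \delta=W^{-3K},\qquad \eps=Q^{-1/K}=q^{-25}.
\]
Note that $K\ge4$ is even and $q\ge16$. Expectations, and the norms $\|\psi\|_r=(\E|\psi|^r)^{1/r}$, refer to the uniform distribution on the whole domain unless a fiber is specified.

\subsection{Simple Functions Cannot Tell Fibers Apart}

\begin{definition}
A \emph{cylinder product} on a finite set $X_1\times\dots\times X_k$ is a function $C=\prod_{i=1}^kC_i$, where $C_i$ takes values in $[-1,1]$ and does not depend on the $i$th coordinate. For real functions $\psi$ and $H$ on this set, let
\[
\disc(\psi)=\max_C|\E[\psi C]|,\qquad
\nu(H)=\min\Big\{\sum_l|\zeta_l|\ :\ H=\sum_l\zeta_lC^{(l)}\Big\},
\]
where $C$ and the $C^{(l)}$ range over cylinder products.
\end{definition}

Cylinder products are closed under multiplication. They remain cylinder products if, for every $i$, the $i$th argument is replaced by a function of the $i$th coordinate. It follows that $\nu$ does not increase when some variables are fixed, and that
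\[
\|H\|_\infty\le\nu(H),\qquad \nu(GH)\le\nu(G)\nu(H),\qquad |\E[\psi H]|\le\disc(\psi H)\le\disc(\psi)\nu(H).
\]

Given points $x^0,x^1$ and $\omega\in\{0,1\}^k$, write $x^\omega=(x_1^{\omega_1},\dots,x_k^{\omega_k})$. The following standard inequality results from $k$ applications of Cauchy--Schwarz.

\begin{fact}[\cite{BNS,Raz}]\label{fact:cube}
For every real function $\psi$, we have $\disc(\psi)^K\le\E_{x^0,x^1}\prod_{\omega\in\{0,1\}^k}\psi(x^\omega)$.
\end{fact}

The next lemma is the bound of~\cite{BNS} for the generalized inner product, with our parameters.

\begin{lemma}\label{lem:fibers}
Consider tuples of $b\le11$ blocks, and let $\mu_v(x)=q^b\,\mathbf 1[\val(x)=v]$ be the density of a fiber. Then $\disc(\mu_v-\mu_{v'})\le\delta$ for all $v,v'\in\F^b$. Consequently:
\begin{enumerate}
\item[(a)] The averages of a function $G$ on two fibers differ by at most $\delta\,\nu(G)$.
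\item[(b)] If $\nu(G)\le3W$, and $|G|\le R$ on one fiber, then $(\E\,G^K)^{1/K}\le R+1$ on every fiber.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(\xi)=(-1)^{\Tr(\xi)}$. Then $\mu_v(x)-1=\sum_{\eta\ne0}\chi(\langle\eta,\val(x)-v\rangle)$, where $\eta$ ranges over $\F^b$. To bound the discrepancy of one term, choose a block $z$ whose coefficient $\eta_*$ is nonzero, and fix the other blocks and the entries $z_{i,0}$. The average in Fact~\ref{fact:cube} becomes
\[
\prod_{j=1}^d\E\,\chi\Big(\eta_*\prod_{i=1}^k(z^0_{i,j}+z^1_{i,j})\Big).
\]
Each factor is the probability that at least one of $k-1$ uniform field elements is zero, which is at most $k/q\le q^{-1/2}$. Hence $\disc(\mu_v-\mu_{v'})\le2q^{11-d/(2K)}\le q^{12-550k^2K^3}$. This is at most $\delta$, because $W\le Q^{7k^2K}$ gives $W^{3K}\le q^{525k^2K^3}$.

Part (a) follows at once. For part (b), apply (a) to $G^K$. On every fiber, $\E\,G^K\le R^K+\delta(3W)^K\le R^K+1\le(R+1)^K$.
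\end{proof}

\subsection{One Round Reveals Little}

Fix one round, with its offset, its instruction, and a deterministic strategy for the queries. Fix also a string $\ell\in\{0,1\}^{2n}$ of answers. Let $\Lambda(x)\in[0,1]$ be the probability, over $e$ and $\gamma$, that the answers are $\ell$ when the blocks are $x=(z,y,z')$.

The string $\ell$ determines the queries, and each query omits a machine. In the first phase, the view of machine $i$ is determined by $(z_i,e)$. In the second, it is determined by $(x_i,e_i,\gamma,\Delta,p)$. Extend the queries arbitrarily to views that cannot occur. Then
\begin{equation}\label{eq:kernel}
\Lambda(x)=\E_{e,\gamma}\Big[B_e(z)\;C_{\gamma,\,\Delta(x,e(\gamma)),\,P(e)}(x,e)\Big].
\end{equation}
Here $B_e$ is a $0/1$ cylinder product in $z$ for each fixed $e$. For each fixed triple $(\gamma,\Delta,\pi)$, the function $C_{\gamma,\Delta,\pi}$ is a $0/1$ cylinder product in the $k$ pairs $(x_i,e_i)$. We assume nothing about how $B_e$ depends on $e$. What matters is that it does not depend on $\gamma$ or $z'$.

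We will change variables so that $e_i$ becomes a function of $x_i$. The polynomial $P(e)$, which all queries see, then depends on every $x_i$. The following lemma controls this dependence.

\begin{lemma}\label{lem:cheap}
Fix $K$ distinct points of $\LL$. Let $e=e[x]$ be defined by interpolation at these points, where for each machine $i$ and each of the points $\gamma$, the list $e_i(\gamma)$ is either constant, or equal to $A_i(x_i,\Delta^\gamma)$ for a fixed $\Delta^\gamma$. Then $e_i$ depends only on $x_i$. Furthermore, for every $v\in\F^6$ and every family $(C_\pi)$ of cylinder products in $x$, there is a function $H$ such that
\[
\nu(H)\le V,\qquad\text{and}\qquad H(x)=C_{P(e[x])}(x)\quad\text{whenever }F(x)=v .
\]
\end{lemma}

\begin{proof}
The first claim is clear. Let $\lambda_i(X)$ be the sum of the Lagrange basis polynomials of those points at which $e_i$ is of the second kind. By Lemma~\ref{lem:open}, the polynomial for the pad $a_{i,j}$ is
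\[
e_{i,j}(X)=\lambda_i(X)F_{i,j}(x_i)+\theta_{i,j}(X),
\]
where $\theta_{i,j}$ does not depend on $x$. Since $\lambda_i$ does not depend on $j$, equation~\eqref{eq:F} gives
\[
\sum_j\prod_ie_{i,j}(X)=\Big(\prod_i\lambda_i(X)\Big)F(x)+\big(\text{terms that each omit some }x_i\big).
\]
Every other monomial of $P$ in~\eqref{eq:P} involves only the machines of a proper subset $S$, so it also omits some $x_i$. On the set where $F(x)=v$, we can therefore write $P(e[x])=\sum_{i=1}^kp_i[x]$. Here $p_i[x]$ is a polynomial over $\LL^6$ of degree less than $kK$, which is defined for all $x$ and does not depend on $x_i$. There are $Q^{6kK}$ polynomials of such degree. Letting $\pi_1,\dots,\pi_k$ range over them, put
\[
H(x)=\sum_{\pi_1,\dots,\pi_k}C_{\pi_1+\dots+\pi_k}(x)\prod_{i=1}^k\mathbf 1\big[p_i[x]=\pi_i\big].
\]
This is a sum of $V$ cylinder products, and it has the required values.
\end{proof}

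\begin{proposition}\label{prop:one}
If $F$ is constant on the support of $\psi$, then
\[
|\E[\psi\Lambda]|^K\le\frac{K^2}{Q}\,\|\psi\|_K^K+V\,\|\psi\|_\infty^{K-1}\disc(\psi).
\]
\end{proposition}

\begin{proof}
Substitute~\eqref{eq:kernel}, and use Jensen's inequality to move the expectation over $e$ outside the $K$th power. For each $e$, remove the cylinder product $B_e$ by applying Fact~\ref{fact:cube} to the function $x\mapsto\psi(x)\,\E_\gamma\, C_{\gamma,\Delta(x,e(\gamma)),P(e)}(x,e)$. Each vertex of the cube receives its own independent point $\gamma_\omega$, and we get
\begin{equation}\label{eq:cube}
|\E[\psi\Lambda]|^K\le\E_{(\gamma_\omega)}\,\E_{x^0,x^1,e}\prod_\omega\psi(x^\omega)\,C_{\gamma_\omega,\Delta^\omega,P(e)}(x^\omega,e),
\qquad \Delta^\omega=\Delta\big(x^\omega,e(\gamma_\omega)\big).
\end{equation}
Two of the points coincide with probability at most $K^2/Q$. In that case the inner expectation is at most $\E\prod_\omega|\psi(x^\omega)|\le\|\psi\|_K^K$, by H\"older's inequality.

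Now fix distinct points $\gamma_\omega$. For each $x^0,x^1$, the map $e\mapsto(e(\gamma_\omega))_\omega\mapsto(\Delta^\omega)_\omega$ is a bijection, by interpolation and Lemma~\ref{lem:open}. We may therefore sample $x^0$, $x^1$ and all the $\Delta^\omega$ independently and uniformly, and define $e$ by
\[
e_i(\gamma_\omega)=A_i(x_i^{\omega_i},\Delta^\omega).
\]
Fix $x^1$ and the $\Delta^\omega$. As a function of $x^0$, the list $e$ has the form required by Lemma~\ref{lem:cheap}. In particular, $e_i$ depends only on $x_i^0$. For $\omega\ne(0,\dots,0)$, the factor $\psi(x^\omega)$ omits some coordinate of $x^0$. So for each fixed $\pi$,
\[
\prod_{\omega\ne0}\frac{\psi(x^\omega)}{\|\psi\|_\infty}\cdot\prod_\omega C_{\gamma_\omega,\Delta^\omega,\pi}(x^\omega,e)
\]
is a cylinder product in $x^0$. The remaining factor $\psi(x^0)$ vanishes unless $F(x^0)$ takes one fixed value. By Lemma~\ref{lem:cheap}, the product in~\eqref{eq:cube} therefore equals $\|\psi\|_\infty^{K-1}\psi(x^0)H(x^0)$ for some $H$ with $\nu(H)\le V$. Its average over $x^0$ is at most $V\|\psi\|_\infty^{K-1}\disc(\psi)$.
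\end{proof}

\subsection{One Round Forgets the Past}

The next statement holds for every fixed choice of the old blocks. It therefore applies no matter what the adversary has learned about them.

\begin{proposition}\label{prop:forget}
For every $z$, $y$ and $v'\in\F^5$, there is a function $H$ of $z'$ with $\nu(H)\le W$ such that $|\Lambda(z,y,z')-H(z')|\le\eps$ for all $z'$ with $\val(z')=v'$.
\end{proposition}

\begin{proof}
Regard $\Lambda$ as a function of $z'$ alone. Let $\mathcal D$ be the set of functions $\psi(z')$ that are supported on the fiber of $v'$ and satisfy $\|\psi\|_1\le1$. We first show that
\begin{equation}\label{eq:square}
\big(\E[\psi\Lambda]\big)^2\le\frac1Q+V\disc(\psi)\qquad\text{for all }\psi\in\mathcal D .
\end{equation}
In~\eqref{eq:kernel}, the factor $B_e(z)$ now depends only on $e$. Cauchy--Schwarz over $e$ removes it, and gives
\[
\big(\E[\psi\Lambda]\big)^2\le\E\Big[\psi(z')\,\psi(\tilde z')\;C_{\gamma,\Delta,P(e)}(x,e)\;C_{\tilde\gamma,\tilde\Delta,P(e)}(\tilde x,e)\Big].
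\]
Here $e,\gamma,\tilde\gamma,z',\tilde z'$ are independent and uniform, $x=(z,y,z')$, $\tilde x=(z,y,\tilde z')$, $\Delta=\Delta(x,e(\gamma))$ and $\tilde\Delta=\Delta(\tilde x,e(\tilde\gamma))$. The event $\gamma=\tilde\gamma$ contributes at most $\|\psi\|_1^2/Q\le 1/Q$.

Fix $\gamma\ne\tilde\gamma$, and choose $K-2$ further distinct points. As before, we may sample $z'$, $\tilde z'$, $\Delta$, $\tilde\Delta$ and the values of $e$ at the further points independently and uniformly. Fix all of these except $z'$. Then $e_i(\gamma)=A_i(x_i,\Delta)$, while $e$ is constant at the other $K-1$ points. Also, $F(z,y,\cdot)$ is constant on the support of $\psi$. Apply Lemma~\ref{lem:cheap} and restrict to the given $z$ and $y$. On the support of $\psi$, the product of the two $C$ factors agrees with a function of $z'$ whose $\nu$ is at most $V$. The average over $z'$ is thus at most $|\psi(\tilde z')|\,V\disc(\psi)$. Averaging over $\tilde z'$ proves~\eqref{eq:square}.

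It follows that $\E[\psi\Lambda]-W\disc(\psi)\le\eps$ for every $\psi\in\mathcal D$. Indeed, if $\disc(\psi)\ge1/W$, the left side is at most zero. Otherwise~\eqref{eq:square} bounds it by $\sqrt{2/Q}\le\eps$. The sets $\mathcal D$ and $\{H:\nu(H)\le W\}$ are convex and compact, so the minimax theorem gives
\[
\min_{\nu(H)\le W}\ \max_{\psi\in\mathcal D}\ \E[\psi(\Lambda-H)]=\max_{\psi\in\mathcal D}\big(\E[\psi\Lambda]-W\disc(\psi)\big)\le\eps .
\]
The inner maximum on the left is the largest value of $|\Lambda-H|$ on the fiber.
\end{proof}

We now compare two executions of the same round. For each $b\in\{0,1\}$, suppose that \emph{world} $b$ specifies an \emph{old fiber} for $z$, a fiber for $y$, and a \emph{new fiber} for $z'$. Write $\E_b$ for the expectation when $z,y,z'$ are independent and uniform on these fibers. Call the worlds \emph{compatible} if $F$ takes the same value in both. For a function $h$ of the old blocks, define
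\[
(\T_bh)(z')=\E_b\big[h(z)\Lambda(z,y,z')\big],
\]
where the expectation is over $z$ and $y$ only. The next lemma says that an approximation chosen for world 0 also works in world 1.

\begin{lemma}\label{lem:transport}
Let the worlds be compatible, and let $\nu(h),\nu(G_0)\le W$. Suppose that $|h|\le2$ on the old fiber of world 0, and that $|\T_0h-G_0|\le2\eps$ on the new fiber of world 0. Then $\E_1|\T_1h-G_0|\le2q^{-6}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fibers}(b), $(\E_b\,h^K)^{1/K}\le3$ for both $b$, and so $\E_1|h|\le3$. Let $H_{z,y}$ be the function given by Proposition~\ref{prop:forget} for the new fiber of world 1. Put $G_1=\E_1[h(z)H_{z,y}]$, with the expectation over $z$ and $y$. Then $\nu(G_1)\le3W$, and $|\T_1h-G_1|\le3\eps$ on the new fiber of world 1.

Since $0\le\Lambda\le1$, we have $|\T_bh|\le3$, so $|G_b|\le4$ on the new fiber of world $b$. Let $D=G_1-G_0$. Applying Lemma~\ref{lem:fibers}(b) to $G_0$ and $G_1$, we obtain
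\[
\nu(D)\le4W,\qquad (\E_b\,D^K)^{1/K}\le10\quad\text{for both }b .
\]
Let $\mu^{(b)}$ be the density of $x$ in world $b$, and consider
\[
\psi(x)=\big(\mu^{(1)}(x)-\mu^{(0)}(x)\big)\,h(z)\,D(z').
\]
By compatibility, $F$ is constant on the support of $\psi$. We have $0\le\mu^{(b)}\le q^{11}$, and $z$ and $z'$ are independent in each world. Together with Lemma~\ref{lem:fibers}, this gives
\[
\|\psi\|_K\le2\cdot q^{11}\cdot3\cdot10,\qquad \|\psi\|_\infty\le4q^{11}W^2,\qquad \disc(\psi)\le4W^2\delta .
\]
It is important that the first bound does not involve $W$. Now $K^2\le2^K$ and $V(4W^2)^K\delta=4^KW^{1-K}/Q\le1/Q$, so Proposition~\ref{prop:one} yields $|\E[\psi\Lambda]|^K\le\big((120q^{11})^K+q^{11K}\big)/Q$. Hence
\[
\big|\E_1[D\,\T_1h]-\E_0[D\,\T_0h]\big|=|\E[\psi\Lambda]|\le121\,q^{11}\eps .
\]
By Lemma~\ref{lem:fibers}(a), $|\E_1[DG_0]-\E_0[DG_0]|\le4W^2\delta\le\eps$. Using $\E_b|D|\le10$, we conclude that
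\begin{align*}
\E_1D^2=\E_1[DG_1]-\E_1[DG_0]
&\le\E_1[DG_1]-\E_0[DG_0]+\eps\\
&\le\E_1[D\,\T_1h]-\E_0[D\,\T_0h]+30\eps+20\eps+\eps
\ \le\ 172\,q^{11}\eps\ \le\ q^{-12}.
\end{align*}
Therefore $\E_1|\T_1h-G_0|\le3\eps+\E_1|D|\le2q^{-6}$.
\end{proof}

\subsection{Completing the Proof}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness and the resource bounds were established in Section~\ref{sec:scheme}.

\medskip\noindent\emph{The simulator.}
The simulator runs the system with initial registers $(0,0,0,0,1)$, so that the flag $f$ is set. In the last round of a \textsc{Reveal}, it picks $y$ uniformly among the blocks whose value is the bit to be revealed. In all other rounds it picks $y$ uniformly among the blocks of value zero. By~\eqref{eq:selector}, its outputs are the required ones. Its registers do not depend on the revealed bits. Call the real experiment world 0 and the ideal experiment world 1.

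\medskip\noindent\emph{Fixing common randomness.}
We draw three things in advance, and use them in both worlds. The first is the adversary's coins. The second is a uniform $u_t^*\in\F$ for each round $t$. In world 0, if no user supplies an input in round $t$, we pick $y$ uniformly from the fiber of $u_t^*$. In world 1, the ideal memory uses $\Tr(u_t^*)$ for a \textsc{Coin} that begins in round $t$. The third is a sequence of independent uniform offsets $c_0,\dots,c_T$. In either world, if the registers after round $t$ are to be $s_t$, we pick the blocks for time $t$ uniformly from the fiber of $s_t-c_t$.

All fibers have the same size, so this way of sampling changes neither experiment. It is enough to prove the bound for each fixing of these choices.

Let $\tau\in\{0,1\}^{2nt}$ be the answers in the first $t$ rounds. The adversary's whole view is now the same function of $\tau$ in both worlds. The string $\tau$ also determines, for round $t+1$, the instruction, the query strategy, and the three fibers of each world. The two worlds have the same offsets and outputs, so they have the same $F$ and are compatible. Write $\T_b^{\tau,\ell}$ for the operator associated with the next answers $\ell$, and $\E_b^\tau$ for the average over the fiber that contains the current blocks in world $b$ after $\tau$.

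On that fiber, define
\[
\varphi_b^\tau(z)=(\text{size of a fiber})\cdot{\Pr}_b[\text{the answers are $\tau$ and the current blocks are $z$}].
\]
Then $\varphi_b^{\emptyset}=1$, $\ \Pr_b[\tau]=\E_b^\tau\varphi_b^\tau$, and $\varphi_b^{\tau\ell}=\T_b^{\tau,\ell}\varphi_b^\tau$. The probabilities $\Lambda$ of the $q^2$ possible strings $\ell$ sum to one at every $x$. Hence, for every function $h$,
\begin{equation}\label{eq:contract}
\sum_\ell\E_b^{\tau\ell}\big|\T_b^{\tau,\ell}h\big|\le\E_b^\tau|h| .
\end{equation}

\medskip\noindent\emph{Approximating world 0.}
Define weights by $w(\emptyset)=1$ and $w(\tau\ell)=\Pr_0[\tau]$. Since $0\le\Lambda\le1$,
\[
0\le\varphi_0^\tau\le w(\tau),\qquad w(\tau\ell)\le w(\tau),\qquad \sum_{\tau\in\{0,1\}^{2nt}}w(\tau)\le q^2 .
\]
Let $H^\emptyset=1$. To define $H^{\tau\ell}$, take the functions $H_{z,y}$ of Proposition~\ref{prop:forget} for the new fiber of world 0, and average $\varphi_0^\tau(z)H_{z,y}$ over $z$ and $y$ in world 0. For every $\tau$, we then have
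\begin{equation}\label{eq:H}
\nu(H^\tau)\le W\,w(\tau),\qquad\text{and}\qquad|\varphi_0^\tau-H^\tau|\le\eps\,w(\tau)\ \text{ on the current fiber of world 0.}
\end{equation}
These bounds do not deteriorate as $t$ grows.

\medskip\noindent\emph{The same functions approximate world 1.}
We show by induction on $t$ that
\[
\mathrm{err}_t:=\sum_{\tau\in\{0,1\}^{2nt}}\E_1^\tau\big|\varphi_1^\tau-H^\tau\big|\le2t\,q^{-2}.
\]
Clearly $\mathrm{err}_0=0$. For the inductive step, fix $\tau$ and $\ell$ with $w(\tau)>0$, and put $h=H^\tau/w(\tau)$ and $G_0=H^{\tau\ell}/w(\tau)$. By~\eqref{eq:H}, we have $\nu(h),\nu(G_0)\le W$, and $|h|\le1+\eps$ on the old fiber of world 0. On the new fiber of world 0,
\[
\big|\T_0^{\tau,\ell}h-G_0\big|\le\frac{\big|\T_0^{\tau,\ell}(H^\tau-\varphi_0^\tau)\big|+\big|\varphi_0^{\tau\ell}-H^{\tau\ell}\big|}{w(\tau)}\le2\eps .
\]
So Lemma~\ref{lem:transport} applies, and gives
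\[
\E_1^{\tau\ell}\big|\T_1^{\tau,\ell}H^\tau-H^{\tau\ell}\big|\le2q^{-6}\,w(\tau).
\]
This also holds when $w(\tau)=0$, since then $H^\tau$ and $H^{\tau\ell}$ vanish. Now write
\[
\varphi_1^{\tau\ell}-H^{\tau\ell}=\T_1^{\tau,\ell}\big(\varphi_1^\tau-H^\tau\big)+\big(\T_1^{\tau,\ell}H^\tau-H^{\tau\ell}\big),
\]
take absolute values and averages, and sum over $\tau$ and $\ell$. By~\eqref{eq:contract}, the first terms contribute at most $\mathrm{err}_t$. The second terms contribute at most $q^2\cdot q^2\cdot2q^{-6}=2q^{-2}$. This completes the induction.

\medskip\noindent\emph{Comparing the worlds.}
For each $\tau\in\{0,1\}^{2nT}$, the bounds~\eqref{eq:H} and Lemma~\ref{lem:fibers}(a) give
\begin{align*}
\big|{\Pr}_0[\tau]-{\Pr}_1[\tau]\big|
&\le\E_0^\tau\big|\varphi_0^\tau-H^\tau\big|+\big|\E_0^\tau H^\tau-\E_1^\tau H^\tau\big|+\E_1^\tau\big|H^\tau-\varphi_1^\tau\big|\\
&\le(\eps+\delta W)\,w(\tau)+\E_1^\tau\big|H^\tau-\varphi_1^\tau\big| .
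\end{align*}
Since $\delta W\le\eps$, the sum over $\tau$ is at most $2\eps q^2+2Tq^{-2}$. The statistical distance is half of the sum, so it is at most $q^{-23}+Tq^{-2}\le2T\cdot4^{-n}$.
\end{proof}

\end{document}
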